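# A Sharp Sampling Threshold for Rank Minimization in Distance Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for rank minimization are often judged by the rank of the matrix they return, while sampling theory asks when they return the true matrix. We show that these two events have different sharp thresholds when distances between $n$ random points in $\mathbb R^d$ are sampled at random. Minimizing or maximizing the nuclear norm gives rank $d$ at about $\frac14 n\log n$ samples, half the number needed for recovery. Below this threshold we find the growth exponent of the largest rank of a nuclear norm minimizer.

The global minimizers of the penalty formulation of Shen and Mitchell have rank $d$ with only $O(n)$ samples. However, the formulation has spurious local minimizers until the nuclear norm threshold is reached. Above that threshold they disappear for a range of penalty parameters, whose upper end we determine asymptotically.

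Keywords: Rank minimization, penalty methods, distance matrix completion, random graphs

AMS Classification: 90C22, 90C26, 52C25, 05C80

## 1 Introduction to the Rank Threshold Problem

Finding a low dimensional set of points with prescribed pairwise distances is a basic task in sensor localization and molecular conformation. Suppose the distances between $p_1,\dots,p_n\in\mathbb R^d$ are observed along the edges of a graph $G$. In terms of the centered Gram matrix, the task is

$$
\begin{array}{ll}
\text{minimize} & \operatorname{rank}(X)\\
\text{subject to} & X_{ii}+X_{jj}-2X_{ij}=\|p_i-p_j\|^2\quad (ij\in E(G)),\\
& X\mathbf 1=0,\quad X\succeq0 .
\end{array}\tag{1}
$$

Shen and Mitchell [1] proposed a penalty method for semidefinite rank minimization and tested it on this problem with randomly sampled distances. Their method reached rank 3 with fewer samples than the nuclear norm did. They also found that minimizing and maximizing the nuclear norm gave similar ranks.

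Their measure of success is the rank of the solution, and a solution of the right rank need not be the true matrix. We therefore ask: *how many random distances does each method need to return a matrix of rank $d$, and does the advantage of the penalty formulation persist as $n$ grows?*

For independent random points and fixed $d$, we prove that the threshold for rank $d$ is

$$
\frac n4\big(\log n+(2d+1)\log\log n\big)
$$

samples, with a window of width $O(n)$. It is the same for trace minimization, for trace maximization, and for the disappearance of spurious local minimizers of a suitably scaled penalty formulation. The table gives the picture with $\frac a2n\log n$ samples and penalty parameter $\rho=n^{-b}$, where $b<1$.

| Range | Nuclear norm minimizers | Penalty formulation |
|---|---|---|
| $0<a<\frac12$ | all have rank above $d$; the largest rank is $n^{1-2a+o(1)}$ | global minimizers have rank $d$; spurious local minimizers exist |
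| $\frac12<a<1$ | all have rank $d$; none is the true matrix | no spurious local minimizers if $b>1-a$; some if $b<1-a$ |
| $a>1$ | only the true matrix is feasible | only the true matrix is feasible |

Earlier sampling results concern recovery or rigidity. Tasissa and Lai [2] proved that the nuclear norm recovers a configuration of coherence $\nu$ from $O(nd\nu\log^2n)$ distances. Lew et al. [3] showed that a random graph determines a generic configuration within $\mathbb R^d$ as soon as its minimum degree is $d+1$. This does not exclude feasible matrices of higher rank, as our last row does for random points. Recent papers study rigidity in sparser random graphs [4, 5] and count realizations in dimension $d$ [6].

On the optimization side, Qian et al. [7] give criteria for exactness of rank penalties, and Drusvyatskiy et al. [8] compare the two trace objectives numerically. Criscitiello et al. [9] analyze local minimizers of a different nonconvex formulation when all distances are known. We know of no earlier work that locates the threshold for the rank.

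Section 2 sets up the model. Section 3 shows that $O(n)$ distances already fix most of the points in every feasible matrix. Sections 4 and 5 treat the two sides of the threshold, and Section 6 compares the results with the experiments in [1].

## 2 Penalty and Trace Formulations for Randomly Sampled Distances

Fix $d\ge1$ and a probability measure $\mu$ on $\mathbb R^d$ with bounded support and a bounded density that is positive near the mean. The uniform distribution on a convex body is an example. After translating and scaling, the mean is $0$ and the density is positive on the ball of radius $7$ about $0$. Let $\sigma$ be half the smallest eigenvalue of the covariance matrix of $\mu$.

The points $p_i$ are independent with law $\mu$. Independently of them, each pair is an edge of $G$ with probability $q=\gamma/n$, so about $\gamma n/2$ distances are observed. We discard the points outside the largest component $V$ of $G$. The feasible region $\mathcal C$ of (1), with matrices indexed by $V$, is then compact. It contains the true centered Gram matrix $X^*$.

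On $\mathcal C$ the nuclear norm is the trace. The penalty formulation of [1] is

$$
\begin{array}{ll}
\text{minimize} & |V|-\langle I,U\rangle+\rho\langle X,U\rangle\\
\text{subject to} & X\in\mathcal C,\quad 0\preceq U\preceq I .
\end{array}\tag{2}
$$

A local minimizer is *spurious* if it is not global. With eigenvalues in decreasing order, minimizing over $U$ leaves

$$
F_\rho(X)=\sum_j\min\{1,\rho\lambda_j(X)\}.
$$

A local minimizer of $F_\rho$, together with an optimal $U$, is a local minimizer of (2). Conversely, at a local minimizer of (2) the matrix $U$ is optimal for $X$. If $1/\rho$ is not an eigenvalue of $X$, the optimal $U$ is a spectral projector that varies continuously near $X$, so $X$ is a local minimizer of $F_\rho$.

Define

$$
\gamma_{\rm rank}=\tfrac12\log n+(d+\tfrac12)\log\log n,\qquad
\gamma_{\rm rec}=\log n+d\log\log n,
$$

$$
M_1=n\gamma^de^{-\gamma},\qquad M_2=n\gamma^{2d+1}e^{-2\gamma}=\gamma M_1^2/n .
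$$

We assume $1\le\gamma\le2\log n$. Nothing is lost at the upper end, where $\mathcal C$ will turn out to be a single point. If $\gamma-\gamma_{\rm rank}$ tends to $-\infty$ or $+\infty$, then $M_2$ tends to $\infty$ or $0$ respectively. The same relation holds between $\gamma-\gamma_{\rm rec}$ and $M_1$.

We write *whp* for "with probability tending to one". Norms are Euclidean for vectors and spectral for matrices. The letter $C$ denotes constants independent of $n$ and $\gamma$. Almost surely any $d+1$ of the points are affinely independent, and we assume this throughout.

## 3 Structure of the Feasible Region

Call a vertex set $W$ *fixed* if every family of points, in any dimension, that reproduces the observed distances also reproduces all distances within $W$.

### 3.1 A Fixed Set of Linear Size

We use Connelly's stress matrix argument [10]. Pak and Vilenchik [11] applied it to blow-ups of small graphs by expanders, and clustering the vertices is also the idea behind rigid partitions [12]. Here we need a version that tolerates perturbations whose size does not depend on the number of points.

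A graph is an *$h$-expander* if every set $A$ of at most half its vertices has at least $h|A|$ edges leaving it. We use two standard facts about such a graph. Summing over level sets shows that a function $f$ with median $m$ satisfies

$$
h\sum_i|f_i-m|\le\sum_{ij\in E}|f_i-f_j| .\tag{3}
$$

If all degrees are at most $D$, the second smallest Laplacian eigenvalue is at least $h^2/(2D)$ [13].

Let $H$ be a graph whose vertex set $W$ is partitioned into classes $W_0,\dots,W_d$. Let $H_{st}$ be the graph on $W_s\cup W_t$ formed by the edges with one end in $W_s$ and the other in $W_t$, where $s=t$ is allowed. Call $H$ *$(h,D)$-good* if its degrees are at most $D$, every $H_{st}$ is an $h$-expander, and all class sizes lie in $[N/2,N]$ for some $N\ge1$.

**Proposition 1.** *Given affinely independent $a_0,\dots,a_d\in\mathbb R^d$ and $h,D>0$, there is $\delta>0$ with the following property. If $G$ contains an $(h,D)$-good graph $H$ and $\|p_i-a_s\|\le\delta$ for all $s$ and all $i\in W_s$, then $W$ is fixed.*

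*Proof.* Constants in this proof depend only on the $a_s$, $h$ and $D$. For $v=(v_i)_{i\in W}$ with $v_i\in\mathbb R^d$, put

$$
\|v\|_1=\sum_i\|v_i\|,\qquad (J_pv)_{ij}=\langle p_i-p_j,v_i-v_j\rangle\quad(ij\in E(H)).
$$

The map $J_p$ vanishes on the space $\mathcal M$ of vectors $(Zp_i+b)_{i\in W}$ with $Z$ skew-symmetric. We first prove

$$
\operatorname{dist}_1(v,\mathcal M)\le C\|J_pv\|_1 .\tag{4}
$$

Let $p^0_i=a_s$ for $i\in W_s$. For $s\ne t$, apply (3) on $H_{st}$ to $f_i=\langle a_s-a_t,v_i\rangle$. This gives numbers $m_{st}=-m_{ts}$ with

$$
\sum_{i\in W_s\cup W_t}|\langle a_s-a_t,v_i\rangle-m_{st}|\le h^{-1}\|J_{p^0}v\|_1 .
$$

Define $w_s\in\mathbb R^d$ by $\langle a_s-a_t,w_s\rangle=m_{st}$ for all $t\neq s$. Then

$$
\sum_s\sum_{i\in W_s}\|v_i-w_s\|\le C\|J_{p^0}v\|_1,\qquad \langle a_s-a_t,w_s-w_t\rangle=0 .
$$

Write $w_s=Za_s+b$. A quadratic form vanishing on all edge vectors of a simplex is zero, so $Z$ is skew-symmetric. Since $\|J_{p^0}v\|_1\le C\|v\|_1$, we also have

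$$
N\|Z\|\le C\sum_s|W_s|\,\|w_s\|\le C\|v\|_1 .
$$

Together with $\|J_pv-J_{p^0}v\|_1\le2D\delta\|v\|_1$, this gives

$$
\operatorname{dist}_1(v,\mathcal M)\le C\|J_pv\|_1+C\delta\|v\|_1 .
$$

Apply this to $v$ minus a nearest element of $\mathcal M$. For small $\delta$ the last term is absorbed, which proves (4).

Let $\omega^0$ be the indicator vector of the edges inside the classes. These edges have length at most $2\delta$, so $|\langle\omega^0,J_pv\rangle|\le2D\delta\|v\|_1$. The left side is unchanged when an element of $\mathcal M$ is added to $v$, so (4) bounds it by $C\delta\|J_pv\|_1$. By the Hahn–Banach theorem there is $\omega^1$ with $\|\omega^1\|_\infty\le C\delta$ such that $\omega=\omega^0-\omega^1$ satisfies $J_p^T\omega=0$.

The Laplacian $\Omega$ with edge weights $\omega$ therefore annihilates $\mathbf 1$ and the $d$ coordinate vectors of $p$. The Laplacian with weights $\omega^0$ has $|W|-d-1$ eigenvalues that are at least $h^2/(2D)$, and it differs from $\Omega$ by at most $C\delta$ in norm. For small $\delta$, it follows that $\Omega\succeq0$ and that those $d+1$ vectors span its kernel.

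If points $y_i$ reproduce the edge lengths, then

$$
\sum\omega_{ij}\|y_i-y_j\|^2=\sum\omega_{ij}\|p_i-p_j\|^2=0 .
$$

Hence $y_i=\Phi p_i+b$ on $W$ for some $\Phi$ and $b$. The form $\Phi^T\Phi-I$ vanishes on one edge vector from each $H_{st}$ with $s<t$. These vectors are within $2\delta$ of the edge vectors of the simplex, so for small $\delta$ they still determine a quadratic form. Thus $\Phi^T\Phi=I$. ∎

**Lemma 1.** *There are $K,h,D$, depending only on $d$, with the following property. Take $d+1$ classes of $N$ vertices and join each pair of vertices independently with probability $K/N$. Then whp, as $N\to\infty$, deleting at most $N/4$ vertices leaves an $(h,D)$-good graph.*

*Proof.* Put $k=d+1$ and $\eta=10^{-4}/k$. Take $K\ge32$ large, and put $D=2k^2K/\eta$. The following hold whp.

1. Any disjoint sets $A,B$ of size at least $\eta N$ are joined by at least $K|A||B|/(2N)$ edges. By Chernoff's bound, the failure probability is at most $3^{kN}e^{-K\eta^2N/8}$.
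2. Any set $A$ of size at most $2\eta N$ spans at most $K|A|/16$ edges. The failure probability is at most
$$\sum_{1\le j\le2\eta N}\Big(\frac{ekN}j\Big)^j\Big(\frac{8ej}N\Big)^{Kj/16}\le\sum_{1\le j\le2\eta N}\Big(\frac{64e^3kj}N\Big)^j=o(1).$$
3. There are at most $k^2KN$ edges, so at most $\eta N$ vertices have degree above $D$.

Delete the vertices of degree above $D$. Then repeatedly delete a vertex with fewer than $K/4$ remaining neighbors in some class, and charge the deletion to that class.

Suppose a class receives $\lceil\eta N\rceil$ charges, and stop the first time this happens. At most $N/4$ vertices have been deleted. The set $A$ charged to this class sends fewer than $K|A|/4$ edges to what remains of the class, contradicting property 1. So the process ends with at most $N/4$ deletions, and every $H_{st}$ has minimum degree at least $K/4$.

Let $A$ contain at most half the vertices of $H_{st}$. If $|A|\le2\eta N$, property 2 gives at least $K|A|/8$ edges leaving $A$. Otherwise, after possibly exchanging $s$ and $t$, we have $|A\cap W_s|\ge|A|/2$ and $|W_t\setminus A|\ge N/4$. Property 1 then gives at least $K|A|/16$ such edges. Take $h=K/16$. ∎

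Call a vertex set $A$ *loose* if each of its vertices has at most $d$ neighbors outside $A$. Unions of loose sets are loose, and so are the connected components of a loose set. Let $R_0$ be the union of all loose sets of size less than $n/10$, and put

$$
S=\{1,\dots,n\}\setminus R_0,\qquad R=V\cap R_0 .
$$

These sets depend only on the graph. We now enlarge the fixed set by trilateration [14], in the way that a large rigid set is enlarged in [3].

**Proposition 2.** *There is $\gamma_0=\gamma_0(\mu)$ such that for $\gamma\ge\gamma_0$, whp $|R_0|<n/10$, and $S$ is a fixed subset of $V$.*

*Proof.* Choose affinely independent $a_s$ in the unit ball. Take $K,h,D$ from Lemma 1 and $\delta$ from Proposition 1, small enough that the $\delta$-balls about the $a_s$ are disjoint. For some $\beta\in(0,\frac12)$, whp each ball contains at least $N=\lceil\beta n\rceil$ points. If $\gamma\ge K/\beta$, then $q\ge K/N$, so whp there is a connected fixed set $W$ with $|W|\ge\beta n$.

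A given set of size $j$ is loose with probability $\Pr(\mathrm{Bin}(n-j,q)\le d)^j$. For large $\gamma_0$, a union bound over $2^n$ sets shows that whp

$$
\text{no loose set has size in }[\,n/10,\ (1-\beta)n\,].\tag{5}
$$

The union of two loose sets smaller than $n/10$ is then smaller than $n/10$, so $|R_0|<n/10$.

A vertex with $d+1$ neighbors in a fixed set can be added to that set. Indeed, subtracting its distance equations determines its projection on the affine hull of the set, and any one equation then forces it into that hull. Enlarge $W$ in this way for as long as possible. The complement of the result is loose, so by (5) it lies in $R_0$. Hence $S$ lies in a connected fixed set. ∎

### 3.2 Global Minimizers of the Penalty Formulation

By Proposition 2, every $X\in\mathcal C$ is the centered Gram matrix of points

$$
y_i=(x_i,z_i)\in\mathbb R^d\times\mathbb R^n\quad(i\in V),\qquad y_i=(p_i,0)\quad(i\in S),
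$$

that reproduce the observed distances. We call such a family a *configuration*, with *heights* $z_i$ and centroid $\bar y$. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. The rank of $X$ is $d$ plus the dimension of the span of the heights.

The nonzero eigenvalues of $X$ are those of the scatter matrix $\sum_V(y_i-\bar y)(y_i-\bar y)^T$. Consequently

$$
\tau(X):=\sum_{j>d}\lambda_j(X)=\min_\Pi\sum_{i\in V}\operatorname{dist}(y_i,\Pi)^2\le\sum_{i\in R}\|z_i\|^2,\tag{6}
$$

where $\Pi$ ranges over affine $d$-planes. Since $S$ is independent of the points, the law of large numbers gives, whp,

$$
\bar p:=\frac1{|S|}\sum_Sp_i=o(1),\qquad \sum_S(p_i-\bar p)(p_i-\bar p)^T\succeq\sigma nI_d .\tag{7}
$$

**Theorem 1.** *Let $\gamma\ge\gamma_0$. Whp, for every $\rho>1/(\sigma n)$, the global minimizers $X$ of (2) are exactly the feasible matrices of rank $d$.*

*Proof.* Adding points increases a scatter matrix in the semidefinite order, so (7) gives $\lambda_d(X)\ge\sigma n$ on $\mathcal C$. Hence $F_\rho(X)=d+\sum_{j>d}\min\{1,\rho\lambda_j(X)\}$. The value $d$ is attained at $X^*$. ∎

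Call $\rho$ *separating* if $\rho>1/(\sigma n)$ and $\rho\lambda_{d+1}(X)<1$ for all $X\in\mathcal C$. In this case $F_\rho=d+\rho\tau$ on $\mathcal C$. The optimal $U$ is $I-P$, where $P$ projects onto the $d$ leading eigenvectors of $X$.

We will need to know that the best plane in (6) is nearly $\mathbb R^d$. Let $Q$ project onto the orthogonal complement of $d$ leading eigenvectors of the scatter matrix, so that $\tau=\sum_V\|Q(y_i-\bar y)\|^2$. Let $Q_0(x,z)=(0,z)$.

**Lemma 2.** *Under (7), every configuration satisfies $\|Q-Q_0\|+\|Q\bar y\|\le C\sqrt{\tau/n}$.*

*Proof.* Keeping only the terms with $i\in S$ gives

$$
\tau\ge|S|\,\|Q(\bar p-\bar y)\|^2+\sigma n\|Q(I-Q_0)\|^2 .
$$

For orthogonal projectors of equal rank, $\|Q-Q_0\|=\|Q(I-Q_0)\|$. Finally, $Q\bar y=Q(\bar y-\bar p)+(Q-Q_0)\bar p$. ∎

### 3.3 The Remaining Points

Call the components of $G[R]$ *pieces*. The neighbors in $S$ of a vertex of $R$ are its *anchors*. A *placement* of a piece is a choice of its points that reproduces the distances on all edges meeting it. Different pieces can be placed independently.

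If $i\in R$ has anchors, let $L_i$ be their affine hull, which is a proper flat in $\mathbb R^d$. Let $m_i$ be the projection of $p_i$ on $L_i$, and let $r_i=\|p_i-m_i\|>0$. The anchor constraints say exactly that $y_i$ lies on the sphere

$$
\Sigma_i=\{m_i+w:\ w\in\mathbb R^{d+n},\ w\perp L_i-m_i,\ \|w\|=r_i\}.
$$

**Lemma 3.** *(a) If $\gamma\to\infty$, then whp $\tau=o(n)$ and $\bar y=o(1)$, uniformly over all configurations.*

*(b) Let $\gamma\ge a\log n$ for a fixed $a>0$, and let $g_n\to\infty$. Whp $|R_0|\le g_nM_1$, and at most $g_nM_2$ vertices lie in pieces of size at least two.*

*Proof.* Let $E_j$ be the expected number of connected loose sets of size $j<n/10$. Counting spanning trees gives

$$
E_j\le\binom njj^{j-2}q^{j-1}\Pr(\mathrm{Bin}(n-j,q)\le d)^j\le\frac n\gamma\Big(C\gamma^{d+1}e^{-\gamma(1-j/n)}\Big)^j .
$$

(a) A vertex of a piece $A$ is joined to $S$ by a path of at most $|A|$ edges, each of bounded length. Thus $\sum_R\|y_i\|^2\le C\sum_A|A|^3$ in every configuration. Since $\sum_jj^3E_j=o(n)$, this bound is $o(n)$ whp. Now use (6), (7) and the Cauchy–Schwarz inequality.

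(b) For large $n$ we have $E_j\le n^{1-ja/2}$, so whp no component of $G[R_0]$ has more than $\lceil2/a\rceil$ vertices. For bounded $j$ we have $E_j=O(M_1)$, and $E_j=O(M_2)$ if $j\ge2$. Apply Markov's inequality. ∎

A *$(k,l)$-pair* is a piece $\{u,v\}$ in which $u$ has $k$ anchors and $v$ has $l$.

**Lemma 4.** *Let $\gamma\to\infty$, $1\le k\le d$ and $0\le l\le d$. Prescribe disjoint balls of positive $\mu$-measure for $p_u$, $p_v$ and each of the $k+l$ anchors. If $M=n\gamma^{k+l+1}e^{-2\gamma}\to\infty$, then whp there are at least $M/C$ many $(k,l)$-pairs with their points in these balls. The same holds for single-vertex pieces with $d$ anchors, with $M=M_1$.*

*Proof.* Let $B$ consist of the first $\lceil n/2\rceil$ vertices, and define $S_B$ from $G[B]$ as $S$ was defined from $G$. The set $R_0\cap B$ is loose in $G[B]$ and has size at most $|B|/2$. Applying (5) to $G[B]$ shows that whp $S_B\subseteq S$ and $|S_B|\ge n/3$.

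Condition on $G[B]$. Count the edges $uv$ with both ends outside $B$ for which the other neighbors of $u$ and $v$ number exactly $k$ and $l$ and all lie in $S_B$. The mean is $\Theta(M)$. Distinct counted edges are disjoint. For two disjoint edges, the probability that both are counted is $(1-q)^{-4}$ times the product of their probabilities. By Chebyshev's inequality the count is $\Theta(M)$ whp. Each counted edge is a loose set with all its outside neighbors in $S$, so it is a piece.

Whp each prescribed ball contains a positive fraction of the points of $S_B$. Given the counted edges and the degrees of their ends, the anchor sets are independent uniform subsets of $S_B$. Conditionally on the points in $B$, each counted edge therefore meets the prescription independently, with probability bounded away from zero.

For single vertices, count the vertices outside $B$ that have exactly $d$ neighbors, all in $S_B$. The argument is the same, with $(1-q)^{-1}$ in place of $(1-q)^{-4}$. ∎

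Finally, consider a single-vertex piece $\{i\}$, and let $c_i$ be the centroid of the other points. As a function of $y_i$, the trace is a constant plus $(1-1/|V|)\|y_i-c_i\|^2$. At a trace minimizer or maximizer, $y_i$ is thus the nearest or farthest point of $\Sigma_i$ from $c_i$. If $c_i\notin L_i$, this gives

$$
z_i=\pm\frac{r_i}{\operatorname{dist}(c_i,L_i)}\cdot\frac1{|V|-1}\sum_{j\ne i}z_j,\tag{8}
$$

with the plus sign for a minimizer.

## 4 Failure of the Formulations Below the Threshold

### 4.1 A Trap Formed by Two Points

The obstruction is a slightly perturbed parallelogram linkage. It can swing through an extra dimension almost to its mirror image, but it cannot lie flat there.

Let $e_1$ be the first coordinate vector and let $\kappa=\pm1$. In the *model pair*, $u$ and $v$ each have $d$ anchors of norm less than $7$. These span the hyperplanes $\langle x,e_1\rangle=3$ and $\langle x,e_1\rangle=5$ respectively. The true positions and their mirror images are

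$$
(p_u,p_v)=\big((3+\kappa)e_1,\,(5+\kappa)e_1\big),\qquad \hat p=\big((3-\kappa)e_1,\,(5-\kappa)e_1\big).
$$

For a placement $y_A=(y_u,y_v)$ of a pair $A$, write $x_A=(x_u,x_v)$, $z_A=(z_u,z_v)$ and $\Delta=\|y_A-\hat p\|$.

**Proposition 3.** *Almost surely, every $(d,d)$-pair whose $2d+2$ points lie in a sufficiently small fixed neighborhood of the model has the following properties.*

*(i) Every placement satisfies*
$$\|x_A-\hat p\|\le\tfrac12\Delta^2+0.01,\qquad \kappa\big(\|y_A\|^2-\|\hat p\|^2\big)\ge3\Delta^2-0.01 .$$

*(ii) Some placement $y_A^\dagger$ has parallel heights and $\Delta\le0.01$.*

*(iii) No placement with $\Delta\le\frac12$ has $z_A=0$.*

*Proof.* (i) In the model, a point of $\Sigma_u$ has the form $y_u=((3+\kappa s)e_1,z)$ with $s^2+\|z\|^2=1$. Then

$$
\|y_u-\hat p_u\|^2=2(1+s),\qquad\|x_u-\hat p_u\|=1+s,\qquad\|y_u\|^2-\|\hat p_u\|^2=6\kappa(1+s).
$$

The same holds for $v$, with $10$ in place of $6$. So both inequalities hold on $\Sigma_u\times\Sigma_v$ without the error terms. The spheres depend continuously on the data, which gives (i).

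(ii) Fix a unit height vector $f$. For $i=u,v$ put

$$
y_i(\theta_i)=m_i+\cos\theta_i\,(p_i-m_i)+r_i\sin\theta_i\,f .
$$

In the model, $\theta_u=\theta_v=\theta$ gives a placement for every $\theta$, and it tends to $\hat p$ as $\theta\to\pi$. At this placement the derivative of $\|y_u-y_v\|^2$ in $\theta_v$ is $-4\kappa\sin\theta$. Fix $\theta<\pi$ close to $\pi$ and apply the implicit function theorem.

(iii) If $z_A=0$, each of $y_u,y_v$ is its true position or the reflection of that position in its anchor hyperplane. For each of the three choices involving a reflection, $\|y_u-y_v\|^2-\|p_u-p_v\|^2$ is a rational function of the $2d+2$ points.

None of these functions is identically zero. In the model, a single reflection changes the distance from $2$ to $0$ or $4$. If $p_v$ is shifted by $te_1$, the double reflection changes it from $2+t$ to $2-t$. So almost surely only the true placement has $z_A=0$, and its $\Delta$ is close to $2\sqrt2$. ∎

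For such a pair, define the *trap*

$$
\mathcal T=\{X\in\mathcal C:\ \Delta\le\tfrac12\}.
$$

The squared distance from $y_i$ to a given point of $\mathbb R^d$ is an affine function of its squared distances to $d+1$ points of $S$. Hence $\Delta$ is a continuous function of $X$, and $\mathcal T$ is compact. By (iii), every matrix in $\mathcal T$ has rank greater than $d$.

By *alternating minimization* we mean minimizing (2) exactly over $U$ and over $X$ in turn. For separating $\rho$ this is the convex iteration of Dattorro [15]. By Lemma 3(a), when $\gamma\to\infty$ the parameter $\rho=\rho_0/n$ is separating whp for every constant $\rho_0>1/\sigma$.

**Theorem 2.** *Suppose $\gamma\to\infty$ and $\gamma-\gamma_{\rm rank}\to-\infty$. Then whp the following hold.*

*(a) Every minimizer and every maximizer of the trace on $\mathcal C$ has rank greater than $d$.*

*(b) For every $\rho>1/(\sigma n)$, problem (2) has a spurious local minimizer.*

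*(c) For every separating $\rho$, alternating minimization started at a trace minimizer or maximizer has only iterates and limit points of rank greater than $d$.*

*Proof.* Since $M_2\to\infty$, Lemma 4 supplies a pair as in Proposition 3 for each sign $\kappa$.

(a) Use $\kappa=1$ for a minimizer and $\kappa=-1$ for a maximizer. We have $\operatorname{tr}X=\sum\|y_i\|^2-|V|\|\bar y\|^2$ and $\bar y=o(1)$. Replacing $y_A$ by $y_A^\dagger$ therefore changes the trace by $\|y_A^\dagger\|^2-\|y_A\|^2+o(1)$. Optimality, (i), (ii) and $\|\hat p\|\le\sqrt{52}$ give

$$
3\Delta^2-0.01\le\kappa\big(\|y^\dagger_A\|^2-\|\hat p\|^2\big)+o(1)\le0.15+o(1).
$$

Thus $X\in\mathcal T$.

(b) Let $X^\dagger$ come from the true configuration by moving the pair to $y_A^\dagger$. It has rank $d+1$, and (6) gives

$$
F_\rho(X^\dagger)\le d+\min\{1,10^{-4}\rho\}.
$$

If $X$ has $\Delta=\frac12$, then (i) gives $\|z_A\|\ge\frac12-\frac18-0.01>0.36$. By Lemmas 2 and 3(a),

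$$
\tau(X)\ge\sum_{i\in A}\|Q(y_i-\bar y)\|^2=\|z_A\|^2+o(1)\ge\tfrac19 .
$$

Hence $F_\rho(X)\ge d+\min\{1,\rho/9\}\ge F_\rho(X^\dagger)$. The minimum of $F_\rho$ over $\mathcal T$ is therefore attained at some point with $\Delta<\frac12$. This point is a local minimizer on $\mathcal C$, and it is spurious by Theorem 1.

(c) By the proof of (a), it suffices to show that one step takes $X\in\mathcal T$ to some $X'\in\mathcal T$. Let $y,y'$ be their configurations, and let $P,Q$ be the projectors associated with $X$. The range of $P$ is spanned by the coordinates of $i\mapsto(I-Q)(y_i-\bar y)$. So for every $X''\in\mathcal C$ with configuration $y''$,

$$
\langle I-P,X''\rangle=\min_{\Phi Q=0,\ b}\ \sum_{i\in V}\|y_i''-\Phi y_i-b\|^2 .\tag{9}
$$

The matrix $X'$ minimizes (9). Let $\Phi,b$ be optimal for $y'$. The optimal value is at most $\langle I-P,X\rangle=\tau(X)=o(n)$. Keeping the terms with $i\in S$ and using (7), we get

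$$
(I-\Phi)(I-Q_0)=o(1),\qquad b=o(1).
$$

Also $\Phi Q_0=\Phi(Q_0-Q)=o(\|\Phi\|)$ by Lemma 2. Hence $\Phi=I-Q_0+o(1)$, uniformly in $X$.

It follows that $t_A=(\Phi y_u+b,\Phi y_v+b)$ equals $x_A+o(1)$, so (i) gives $\|t_A-\hat p\|\le0.135+o(1)$. Since $(y',\Phi,b)$ is jointly optimal, $y_A'$ is a placement nearest to $t_A$. Therefore

$$
\|y'_A-\hat p\|\le\|y_A^\dagger-t_A\|+\|t_A-\hat p\|\le0.01+2\|t_A-\hat p\|<\tfrac12 . \qquad ∎
$$

### 4.2 Rank of the Nuclear Norm Solution

The trace minimizer need not be unique. The largest rank of a minimizer is the rank found throughout the relative interior of the optimal set.

**Theorem 3.** *Let $\gamma=a\log n$ with $0<a<\frac12$. Whp the largest rank of a trace minimizer is $n^{1-2a+o(1)}$.*

*Proof.* Take a minimizer, and let $\bar z$ be its mean height. The height of each single-vertex piece is a multiple of $\bar z$. If $c_i\notin L_i$, this follows from (8) with the plus sign. If $c_i\in L_i$, then $\sum_{j\ne i}z_j=0$, so $z_i=|V|\bar z$. By Lemma 3(b), the rank is at most

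$$
d+1+M_2\log n=n^{1-2a+o(1)} .
$$

For the lower bound, Lemma 4 gives at least $n^{1-2a}$ many $(1,0)$-pairs with the anchor $p_o$ near $e_1$, with $p_u$ near $2e_1$, and with $p_v$ near $4e_1$. Consider one such pair, and let $c=o(1)$ be the centroid of the other points. As a function of the placement, the trace is a constant plus a positive multiple of $\|\frac12(y_u+y_v)-c\|^2$.

This term vanishes exactly when

$$
y_v=2c-y_u,\qquad\|y_u-p_o\|=\|p_u-p_o\|,\qquad\|y_u-c\|=\tfrac12\|p_u-p_v\| .
$$

Both radii are close to $1$, as is $\|p_o-c\|$. The solutions $y_u$ thus form a sphere of positive radius, centered on the line through $p_o$ and $c$ and orthogonal to it.

At a minimizer, every such pair therefore has midpoint $c=\bar y$. The pairs can be moved independently on these spheres without changing $\bar y$ or the trace. Choose orthonormal height vectors orthogonal to $\bar z$, one for each pair. Displace each $y_u$ from the center of its sphere in its own direction. The resulting minimizer has at least $n^{1-2a}$ linearly independent heights. ∎

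## 5 Success of the Formulations Above the Threshold

In this section $\gamma-\gamma_{\rm rank}\to+\infty$, so $M_2\to0$. Lemma 3(b) with $g_n=M_2^{-1/4}$ shows that whp

$$
\text{every piece is a single vertex, and }\ |R|\le\sqrt{n/\log n}.\tag{10}
$$

The configurations then form the product of the spheres $\Sigma_i$, and all their points are uniformly bounded. Put

$$
T=\sum_{i\in R}r_i^2 .
$$

### 5.1 Minimizing and Maximizing the Trace

**Proposition 4.** *Whp every minimizer and every maximizer of the trace on $\mathcal C$ has rank $d$.*

*Proof.* Condition on a graph satisfying (10). Let $c$ be the mean of the points of $S$ that are not anchors. It is independent of the flats $L_i$.

For every $\varepsilon>0$ we have $\Pr(\operatorname{dist}(c,L_i)\le\varepsilon)\le C\varepsilon$. To see this, use as coordinates the first anchor and its differences from the other anchors. Given the differences and $c$, the event confines the first anchor to a slab of width $2\varepsilon$. The bound follows because the joint density is bounded and has bounded support.

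By (10) and a union bound, whp $\operatorname{dist}(c,L_i)\ge n^{-1/2}$ for all $i\in R$. In every configuration,

$$
\|c_i-c\|\le C|R|/n=o(n^{-1/2}),
$$

so $\operatorname{dist}(c_i,L_i)\ge\frac12n^{-1/2}$. Let $\zeta=\max_i\|z_i\|$ at a minimizer or maximizer. Then (8) gives

$$
\zeta\le C\,\frac{|R|}{\sqrt n}\,\zeta\le\frac{C\zeta}{\sqrt{\log n}} .
$$

Hence $\zeta=0$ for large $n$. ∎

### 5.2 Local Minimizers of the Penalty Formulation

**Proposition 5.** *Fix $\varepsilon>0$. Whp the following hold for all $\rho>1/(\sigma n)$. If $\rho T<1$, every local minimizer of (2) has rank $d$. If $\rho T\ge1+\varepsilon$, some local minimizer has rank $d+1$.*

*Proof.* By (6), $\tau\le T$ on $\mathcal C$. If $\rho T<1$, then $\rho$ is separating, so a local minimizer of (2) is a local minimizer of $\tau$. Suppose its largest height is $\zeta=\|z_u\|>0$. Then $\tau\le|R|\zeta^2$, and Lemma 2 gives

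$$
\|Q-Q_0\|+\|Q\bar y\|\le C\zeta\sqrt{|R|/n}=o(\zeta).
$$

Put $f=(0,z_u/\zeta)$. Since $L_u$ is a proper flat, there is a unit vector $\nu\in\mathbb R^d$ normal to it such that the circle

$$
y(\theta)=m_u+r_u(\cos\theta\,\nu+\sin\theta\,f)\in\Sigma_u
$$

passes through $y_u$ at some $\theta_0$. Here $r_u\sin\theta_0=\zeta$.

Keep $Q$ and $\bar y$ fixed, and set $w(\theta)=Q(y(\theta)-\bar y)$. By (6), moving $y_u$ to $y(\theta)$ increases $\tau$ by at most $\|w(\theta)\|^2-\|w(\theta_0)\|^2$. So $\theta_0$ is a local minimizer of $\|w\|^2$. At $\theta_0$,

$$
w=\zeta f+o(\zeta),\qquad w'=r_u\cos\theta_0\,f+o(\zeta),\qquad w''=-\zeta f+o(\zeta).
$$

The first order condition $\langle w,w'\rangle=0$ forces $r_u\cos\theta_0=o(\zeta)$. But then

$$
\tfrac12\big(\|w\|^2\big)''=\|w'\|^2+\langle w,w''\rangle=-(1+o(1))\zeta^2<0,
$$

a contradiction. Thus all heights vanish.

Now let $\rho T\ge1+\varepsilon$. Choose one unit height vector $f$ and put $y_i=m_i+r_if$ for all $i\in R$. The resulting $X$ has rank $d+1$, so $\lambda_{d+1}(X)=\tau$. By Lemma 2,

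$$
\sqrt\tau\ge\Big(\sum_{i\in R}\|Q(y_i-\bar y)\|^2\Big)^{1/2}\ge\sqrt T-C\sqrt{|R|\tau/n}.
$$

Hence $\tau\ge(1-o(1))T$, and $\rho\lambda_{d+1}(X)>1$ for large $n$. Near $X$ we then have $F_\rho\ge d+1=F_\rho(X)$. ∎

**Theorem 4.** *Suppose $\gamma-\gamma_{\rm rank}\to+\infty$, and fix $\varepsilon>0$. Then whp the following hold.*

*(a) All minimizers and maximizers of the trace on $\mathcal C$ have rank $d$.*

*(b) For $\rho>1/(\sigma n)$, problem (2) has no spurious local minimizer if $\rho T<1$, and has one if $\rho T\ge1+\varepsilon$. If $\gamma=a\log n$ with $\frac12<a<1$, then $T=n^{1-a+o(1)}$.*

*(c) If $\gamma-\gamma_{\rm rec}\to-\infty$, then $X^*$ neither minimizes nor maximizes the trace.*

*(d) If $\gamma-\gamma_{\rm rec}\to+\infty$, then $V=\{1,\dots,n\}$ and $\mathcal C=\{X^*\}$.*

*Proof.* Part (a) and the first statement of (b) follow from Propositions 4 and 5 and Theorem 1.

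Suppose $M_1\to\infty$. For each $\kappa=\pm1$, Lemma 4 gives at least $M_1/C$ single-vertex pieces whose point and anchors are close to those of $u$ in the model pair. Each has $r_u\ge\frac12$. With Lemma 3(b), this gives $M_1/C\le T\le CM_1\log n$, which completes (b).

In the true configuration, reflecting such a vertex in its anchor hyperplane preserves feasibility. Since $\bar y=o(1)$, it changes the trace by an amount close to $(3-\kappa)^2-(3+\kappa)^2=-12\kappa$. Both signs occur, which proves (c).

If $M_1\to0$, Lemma 3(b) with $g_n=M_1^{-1/2}$ gives $R_0=\emptyset$. Then (d) follows from Proposition 2. ∎

## 6 Comparison with the Test Problems

The tests in [1] use $n=50$ and $d=3$. Our theorems are asymptotic and make no claim at this size, but the two obstructions can be counted exactly.

Rank $3$ can be obstructed by an edge whose ends both have degree at most $4$. Uniqueness is obstructed by a vertex of degree at most $3$. With $m$ expected samples and $q=m/1225$, their expected numbers are $m\Pr(\mathrm{Bin}(48,q)\le3)^2$ and $50\Pr(\mathrm{Bin}(49,q)\le3)$.

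| $m$ | Edges with both degrees at most 4 | Vertices of degree at most 3 |
|---|---|---|
| 150 | 3.2 | 6.7 |
| 200 | 0.24 | 1.5 |

In [1] the nuclear norm never reached rank 3 with 150 samples, and it appeared to need about 200 to do so in most cases. This is consistent with the edge count. The vertex count suggests that many of those instances do not determine the coordinates, even when a solution of rank 3 is found.

## 7 Conclusions

For randomly sampled distances, the nuclear norm returns a matrix of the right rank with half the samples it needs to return the right matrix. A single poorly connected point prevents recovery, but it takes two adjacent ones to force an extra dimension.

At the level of global minimizers, the penalty formulation needs fewer samples than the nuclear norm by a factor of order $\log n$. At the level of local minimizers the two thresholds coincide. Between the rank and recovery thresholds, taking the penalty parameter too large brings the spurious local minimizers back.

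Our algorithmic result covers exact alternating minimization with a separating parameter. It does not cover the regularized proximal and momentum iterations of [1], and it would be interesting to know whether these can leave all the traps. We have also not optimized the constant $\gamma_0$, and the failure results assume $\gamma\to\infty$, however slowly.
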